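# ON THE MINIMAX RATE IN EMPIRICAL BAYES PROBLEMS AND ITS APPLICATIONS

Claude

*Autonomous unpublished manuscript*

Let $X_1,X_2,\ldots$ be a sample from a mixture $P_\omega=\int P_\theta\,d\omega$, where the unknown prior $\omega$ lies in a convex class. Suppose that the Shannon information which one observation can carry about $\omega$ is bounded. Take any component problem whose loss is bounded and is continuous on a compact action space. We show that the minimax empirical Bayes regret is determined by a rate–distortion quantity involving a single observation, up to one logarithmic factor in the regret and one in the sample size. When all priors are allowed, the same holds for the minimax compound regret. The corresponding quantity gives the minimax exponent for estimating $\omega$ in any totally bounded metric whose square is convex. If the densities have an integrable envelope, this exponent can be found by covering Hellinger balls with balls of that metric.

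## 1. Introduction

In the empirical Bayes problem of Robbins (1956), past observations from $P_\omega$ are used to choose a rule for a new Bayes problem with the same unknown prior $\omega$. In the compound problem [Robbins (1951)], the parameters $\theta_1,\ldots,\theta_n$ are fixed and their empirical distribution takes the place of $\omega$. In both, the regret is the excess of the risk over the Bayes envelope.

Datta (1991a) treated a general family $\{P_\theta\}$ on a compact state space. Under continuity and integrability conditions, he showed that every hyperprior of full support gives a consistent posterior mixture, even conditionally on the $\theta$'s. With identifiability he deduced consistent estimation of $\omega$ and, under a continuity condition on the risk, vanishing regret for a general component problem. We ask, at a comparable level of generality, how fast the regret and the estimation error can be made to vanish.

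Rates have mostly been found one family and one loss at a time. For normal or Poisson means under squared error, see Jiang and Zhang (2009), Polyanskiy and Wu (2021), Shen and Wu (2022) and Ignatiadis and Kankanala (2026). For the mixing distribution, see Nguyen (2013) and Gao and van der Vaart (2016). A common method is to estimate $P_\omega$ and then apply an inversion inequality. This need not give the best rate, since a decision may depend on only a few features of $P_\omega$.

Two classical theories apply to general families. For a real linear functional on a convex model, the rate is a modulus of continuity [Donoho and Liu (1991), Juditsky and Nemirovski (2009), Polyanskiy and Wu (2019)]. For Hellinger loss it is governed by metric entropy [Le Cam (1973), Birgé (1983), Yang and Barron (1999)]. A Bayes rule is usually a target of neither kind. The closest result known to us for general losses is that of Chen, Foster, Han, Qian, Rakhlin and Xu (2024), which also allows interactive experiments. For convex models they bound the required sample size below by the larger of two complexities and above, essentially, by their product. Their upper bound can thus be the square of their lower bound.

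We obtain bounds without a polynomial gap. Put a hyperprior on $\omega$, and replace the $n$ past observations by the most useful message whose information about $\omega$ is at most $n$ times that of one observation. Let $\delta_n$ be the resulting regret under the worst hyperprior. That $\delta_n$ is a lower bound for the minimax regret $r_n$ is the familiar mutual information method [see Polyanskiy and Wu (2025)]. Our main result is a converse. For a convex class of priors, bounded information per observation, and a bounded loss continuous on a compact action space,

$$
\delta_n\;\le\; r_n\;\le\; C(\log n)\,\delta_{\lfloor n/(C\log n)\rfloor}+n^{-1}
$$

for large $n$. Neither identifiability nor smoothness in $\theta$ is assumed.

The proof uses the fact, basic to Datta's paper, that a posterior mean of $\omega$ is itself a prior. It also borrows from the theory of bandits. There the chain rule is applied to the information about a target action [Russo and Van Roy (2016)], the target may be chosen by rate–distortion theory [Russo and Van Roy (2022)], and conditioning on it leads to convex hulls [Foster, Rakhlin, Sekhari and Sridharan (2022)]. Our additional step is to compress the target again after each block of observations, so that the information it requires falls geometrically.

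Section 2 defines the problems and the quantity $\delta_n$. The theorems are stated in Section 3, applied in Section 4 and illustrated in Section 5. Section 6 contains their proofs.

## 2. Three problems and an information bound

Let $\Theta$ be a metric space, and let $p_\theta(x)$ be jointly measurable densities with respect to a $\sigma$-finite measure $\mu$. Let $\Omega$ be the set of Borel probabilities on $\Theta$, and fix a **convex** subset $\Omega_0$. Write $p_\omega=\int p_\theta\,d\omega$ and

$$h^2(P,Q)=\int(\sqrt p-\sqrt q)^2\,d\mu .$$

We denote Kullback–Leibler divergence by $K(P,Q)$ and mutual information by $I(\cdot\,;\cdot)$. All rules may be randomized.

(i) *Empirical Bayes problem.* The action space $A$ is compact metric. The loss $L(a,\theta)\in[0,1]$ is continuous in $a$ and measurable in $\theta$. A *decision* $t$ is a component rule. Its Bayes risk $R(t,\omega)$ is affine in $\omega$. Put

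$$R(\omega)=\inf_tR(t,\omega),\qquad \rho(t,\omega)=R(t,\omega)-R(\omega).$$

With $\hat t$ chosen from $n$ independent observations from $P_\omega$, the minimax regret is

$$r_n=\inf_{\hat t}\sup_{\omega\in\Omega_0}E_\omega\,\rho(\hat t,\omega).\tag{2.1}$$

(ii) *Compound problem.* Here $\Omega_0=\Omega$, and $A$, $L$ and $\rho$ are as in (i). The observations $X_i\sim P_{\theta_i}$, $i\le n$, are independent, and the action $a_i$ may depend on all of them. With $G_n$ the empirical distribution of the $\theta_i$, put

$$r_n^*=\inf\ \sup_{\theta\in\Theta^n}\Big\{n^{-1}\sum_iE_\theta L(a_i,\theta_i)-R(G_n)\Big\}.$$

(iii) *Estimation problem.* Let $d\le1$ be a totally bounded pseudometric on $\Omega_0$ such that $d^2(t,\cdot)$ is convex for each $t$. A *decision* is now a point $t\in\Omega_0$. Put $\rho=d^2$ and define $r_n$ by (2.1). For compact $\Theta$, this includes the rescaled Wasserstein distances of orders 1 and 2.

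Let $\Pi$ be a finitely supported hyperprior on $\Omega_0$ with mean $\bar\omega$. The information in one observation is

$$I(\Pi)=\int K(P_\omega,P_{\bar\omega})\,d\Pi=\min_Q\int K(P_\omega,Q)\,d\Pi.\tag{2.2}$$

The distortion–rate function of $\Pi$ is

$$D_\Pi(u)=\inf\{E\rho(T,\omega):\ I(\omega;T)\le u\}.$$

Here $\omega\sim\Pi$, and $T$ is any finitely valued random decision defined jointly with $\omega$. Our basic quantity is

$$\delta_n=\sup_\Pi D_\Pi\big(nI(\Pi)\big).\tag{2.3}$$

We shall use the following fact.

(F) For finite $V\subset\Omega_0$ and $\eta>0$, there is a finite set $\mathcal T$ of decisions such that every decision $t$ has a substitute $t'\in\mathcal T$ with $|\rho(t,\cdot)-\rho(t',\cdot)|\le\eta$ on the convex hull of $V$.

In (i) and (ii), take a net for the vectors $(R(t,v))_{v\in V}$. In (iii), take an $\eta/2$-net of $\Omega_0$; this does not depend on $V$.

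The next proposition is standard.

**Proposition 1.** (a) *In problems* (i) *and* (iii), $\delta_n\le r_n$.

(b) *In problem* (i) *with $\Omega_0=\Omega$, we have $r_n\le r_n^*$.*

**Proof.** (a) Given $\Pi$ and $\hat t$, replace $\hat t$ by its substitute $T$ from (F). The observations are independent given $\omega$, so

$$I(\omega;T)\le I(\omega;X_1,\ldots,X_n)\le nI(\Pi).$$

Hence $D_\Pi(nI(\Pi))\le\sup_\omega E_\omega\rho(\hat t,\omega)+\eta$.

(b) Insert the present observation at a uniformly chosen position among $n-1$ past ones, and apply a compound rule. The resulting risk is the $\omega^n$-average of the compound risk. For every $t$ we have $R(G_n)\le R(t,G_n)$, and the latter has mean $R(t,\omega)$. The claim follows. □

## 3. The minimax rate

We use two conditions on the family.

**C1.** $\kappa=\sup_\Pi I(\Pi)<\infty$.

**C2.** There is a function $p^*$ with $p_\theta\le p^*$ for all $\theta$ and $B=\int p^*d\mu<\infty$.

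By (2.2), C1 holds if $K(P_\theta,Q)$ is bounded in $\theta$ for some $Q$. It therefore follows from assumption A2 of Datta (1991a). It also follows from C2, with $\kappa\le\log B$.

**Theorem 3.1.** *Assume* C1. *Let $b,m,n$ be positive integers and let $N\ge bmn$. In the empirical Bayes problem,*

$$r_N\le(m+1)\,\delta_n+(\kappa\, n\,b^{-m})^{1/2}.\tag{3.1}$$

*If $\Omega_0=\Omega$, the same bound holds for the compound regret $r_N^*$.*

Taking $b=2$ gives the bound announced in Section 1.

**Corollary 3.1.** *Assume* C1, *put $m=\lceil\log_2((1+\kappa)N^3)\rceil$, and suppose $N\ge 2m\ge2$. In the empirical Bayes problem,*

$$\delta_N\le r_N\le(m+1)\,\delta_{\lfloor N/2m\rfloor}+N^{-1}.$$

*If $\Omega_0=\Omega$, then $r_N^*$ lies between the same bounds.*

**Theorem 3.2.** *Assume* C1. *In the estimation problem,* (3.1) *holds with $4^{m+1}$ in place of $m+1$. It holds as written if $d(\omega,\omega')=\|\Phi\omega-\Phi\omega'\|$ for an affine map $\Phi$ into a Hilbert space.*

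Call two nonnegative sequences *rate equivalent* if the following three statements hold.

1. One tends to zero if and only if the other does.
2. For each $a>0$, one is of exact order $(\log n)^{-a}$ if and only if the other is.
3. Their logarithms, divided by $\log n$, have the same lower limit and the same upper limit.

**Corollary 3.2.** *Under* C1, *in each of the three problems the minimax value is rate equivalent to $\delta_n$.*

**Proof.** Proposition 1 gives one direction of each comparison. With $m=1$ and $b=n^3$, the theorems bound the minimax value at every $N\ge n^4$ by $16\delta_n+\sqrt\kappa/n$. This gives statements 1 and 2.

For statement 3, fix $k$ and take $m=\lceil\sqrt{\log n}\rceil$ and $b=\lceil n^{(2k+1)/m}\rceil$. Then $bmn=n^{1+o(1)}$, and for every $N\ge bmn$ the minimax value is at most $n^{o(1)}\delta_n+\sqrt\kappa\,n^{-k}$. Since $k$ is arbitrary, the limits agree. □

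The quantity $\delta_n$ can be bounded by counting. Say that a set of decisions *serves* a set of priors at level $\varepsilon$ if each of these priors has $\rho(t,\omega)\le\varepsilon$ for at least one of the decisions. Let $\varepsilon_n$ be the infimum of those $\varepsilon>0$ for which every Hellinger ball

$$\{\omega\in\Omega_0:\ h^2(P_\omega,P_{\omega_0})\le s\},\qquad \omega_0\in\Omega_0,\ s>0,\tag{3.2}$$

is served at level $\varepsilon$ by at most $e^{ns}$ decisions.

**Theorem 3.3.** (a) *In each problem, $\delta_{n'}\le\varepsilon_n+e^{-\lambda/2}$ whenever $\lambda\ge1$ and $n'\ge2(1+\lambda)n$.*

(b) *In the estimation problem, assume* C2 *and put $\ell=2+\log(Bn^2)$. If $n\ge30\ell$ and $n'\ge10\ell n$, then $\varepsilon_{n'}\le20\,\delta_n$.*

**Remark 3.1.** The factor $m+1$ in (3.1) cannot be replaced by an absolute constant (Example 5.4), and convexity cannot be dropped (Example 5.5). We do not know whether the increase in sample size, or the factor $4^{m+1}$, is necessary. The rules attaining the bounds come from a minimax theorem, and no efficient algorithm is claimed.

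## 4. Applications

### 4.1. Estimation of a mixing distribution

In the estimation problem, to serve a set at level $\varepsilon$ is to cover it by $d$-balls of radius $\sqrt\varepsilon$.

**Corollary 4.1.** *Under* C2, *the minimax risk in problem* (iii) *is rate equivalent to $\varepsilon_n$.*

**Proof.** Apply Theorem 3.3 with $\lambda=2k\log n$, for arbitrary $k$, and then Corollary 3.2. □

This covering formula contains both classical ones. Suppose first that $d$ is the distance between values of a real linear functional. Then $n+1$ balls of radius $1/n$ cover $\Omega_0$. Only the balls (3.2) with $s\le\log(n+1)/n$ then matter, and we obtain the modulus of continuity. If instead $d$ is a multiple of $h$, we obtain the local entropy equation of Le Cam and Birgé. In those two cases the classical bounds are sharper than ours.

Since $\varepsilon_n$ depends on the family only through Hellinger distances, two experiments can be compared by looking at pairs of priors.

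**Corollary 4.2.** *Let $\{P_\theta\}$ and $\{Q_\theta\}$ satisfy* C2. *Suppose that, for some integer $c$,*

$$h^2(P_\omega,P_{\omega'})\le c\,h^2(Q_\omega,Q_{\omega'}),\qquad\omega,\omega'\in\Omega_0 .$$

*Let $d$ be as in* (iii). *If the minimax risk is at most $n^{-a+o(1)}$ under $P$, then it is at most $n^{-a+o(1)}$ under $Q$.*

**Proof.** A $Q$-ball of squared radius $s$ lies in the $P$-ball of squared radius $cs$ with the same center. Hence $\varepsilon_{cn}(Q)\le\varepsilon_n(P)$, and Corollary 4.1 applies. □

### 4.2. Empirical Bayes problem

Here $\Omega_0=\Omega$. We first show that, for total regret, one hyperprior nearly attains the minimax rate at all horizons. Thus Corollary 3.1 also describes what the Bayes empirical Bayes rules studied by Datta can achieve.

**Theorem 4.1.** *Let $\Theta$ be compact, $\theta\mapsto P_\theta$ continuous in $L_1$, and $L$ jointly continuous. There are a hyperprior $\Lambda$ with support $\Omega$ and a Bayes empirical Bayes rule $(\hat t_i)$ versus $\Lambda$, admissible at every stage, such that for all $n\ge2$,*

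$$\sup_\omega\sum_{i=1}^nE_\omega\rho(\hat t_i,\omega)\le7\,\lceil\log_2n\rceil^2\Big(1+\sum_{i=1}^nr_i\Big).$$

*Here $\hat t_i$ uses $i$ past observations, and $\Lambda$ depends on the family and the loss.*

Next we consider monotone two-action problems, a class studied for exponential families by Johns and Van Ryzin (1972). For these, pairs of priors determine the rate. Put

$$w(s)=\sup\Big\{R\Big(\frac{\omega+\omega'}2\Big)-\frac{R(\omega)+R(\omega')}2:\ h^2(P_\omega,P_{\omega'})\le s\Big\}.$$

**Corollary 4.3.** *Let $\Theta\subset\mathbb R$, and let the $p_\theta$ be Lebesgue densities on $\mathbb R$ with monotone likelihood ratio that satisfy* C2. *Let $A=\{0,1\}$. Suppose that $g(\theta)=L(1,\theta)-L(0,\theta)$ is nonnegative to the left of some point and nonpositive to its right. Then, with $C$ depending only on $B$, for all large $N$,*

$$\tfrac12\,w\Big(\frac1{4N}\Big)\le r_N\le r_N^*\le C(\log N)\,w\Big(\frac{C\log^3N}N\Big)+\frac{C\log^3N}{N}.$$

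**Proof.** The minimum over $t$ of $\rho(t,\omega)+\rho(t,\omega')$ is twice the gap in the definition of $w$. If $h^2\le1/(4N)$, the two laws of the sample are within $1/2$ in total variation. This gives the lower bound.

By monotone likelihood ratio, $\int g(\theta)p_\theta(x)\,d\omega$ changes sign at most once in $x$, from positive to negative. The regret of the rule "take action 1 when $x>c$" is therefore continuous in $c\in[-\infty,\infty]$, and it falls to zero and then rises. So its sublevel sets are compact intervals.

For priors in a ball (3.2), the intervals at level $2w(4s)$ meet in pairs, at a Bayes threshold for the midpoint. Hence they have a common point, and one rule serves the ball at that level.

Now cut the line into pieces of $p^*$-mass at most $1/n$. The endpoints give at most $Bn+2$ thresholds, which serve all of $\Omega$ at level $1/n$. Thus

$$\varepsilon_n\le2w\big(4\log(Bn+2)/n\big)+1/n.$$

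Apply Theorem 3.3(a) with $\lambda=2\log N$, and then Corollary 3.1. □

## 5. Examples

**Example 5.1** (Families). C2 holds in each of the following cases:

- $\Theta$ is finite.
- The family is $f(x-\theta)$ on the line, with $\theta$ bounded and $f$ bounded and monotone in each tail.
- The family is exponential, with $\Theta$ compact in the interior of the natural parameter space.

For the $N(\theta,1)$ family on the whole line, C1 holds on the convex class $\{\omega:\int\theta^2d\omega\le M\}$, with $\kappa\le M/2$.

**Example 5.2** (Deconvolution). Let $p_\theta(x)=f(x-\theta)$ on a torus, with $f$ bounded away from 0 and $\infty$. Up to constant factors, $h^2(P_\omega,P_{\omega'})$ equals the Fourier sum

$$\sum_k|\hat f(k)|^2\,|\hat\omega(k)-\hat\omega'(k)|^2.$$

By Corollary 4.2, the minimax exponent depends on $f$ only through the order of magnitude of the $|\hat f(k)|$. This holds for every convex class and every $d$ as in (iii), however irregular the coefficients may be.

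**Example 5.3** (A truncation parameter). Let $P_\theta$ be uniform on $(0,\theta)$, with $\Theta=A=[1,2]$, $\Omega_0=\Omega$ and squared error loss. Datta (1991b) obtained the rate $n^{-1/2}$ in problems of this type. Here

$$cN^{-2/3}\le r_N\le r_N^*\le CN^{-2/3}(\log N)^{7/3}$$

for large $N$.

The Bayes rule is the nondecreasing function $\tau_\omega(x)=x+S_\omega(x)/p_\omega(x)$, where $S_\omega(x)=P_\omega(X>x)\le2p_\omega(x)$. We set $\tau_\omega=2$ where $p_\omega=0$. The regret of a nonrandomized rule $t$ is $\int(t-\tau_\omega)^2p_\omega$.

Consider two priors, with densities $p,p_0$ at Hellinger distance $h$. Where $1/4\le p/p_0\le4$,

$$|\tau-\tau_0|\le\frac{|S-S_0|+2|p-p_0|}{p},\qquad |S-S_0|^2\le2h^2(S+S_0)\le20h^2p.$$

The remaining set has $P$-probability at most $4h^2$. Hence $\tau_{\omega_0}$ alone serves (3.2) at level $Cs$.

Bounded monotone functions have an $L_2$ net of radius $\sqrt\varepsilon$ with $\exp(C\varepsilon^{-1/2})$ members [van der Vaart and Wellner (1996), Theorem 2.7.5]. Such a net serves $\Omega$ at level $\varepsilon$. Thus $\varepsilon_n\le Cn^{-2/3}$. The upper bound follows from Theorem 3.3(a) and Corollary 3.1.

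For the lower bound, start from the density $\frac23\min(1,2-x)$ on $(0,2)$. Cut $[1,3/2]$ into $k$ equal intervals. On each, add or subtract a three-piece zigzag with slopes $\pm1/2$, zero end values and zero integral. The resulting densities are mixtures of the $P_\theta$. Their divergences from the initial density, and the differences between their survival functions, are $O(k^{-2})$.

Choose at least $e^{k/8}$ sign patterns that differ pairwise in at least $k/4$ places. For large $k$, their Bayes rules are $c/k$ apart in $L_2[1,3/2]$. Fano's inequality, with $k$ a large multiple of $N^{1/3}$, gives $\delta_N\ge cN^{-2/3}$.

**Example 5.4** (The factor in the regret). Let $k\ge2$ and $N=2^k-1$. Split $N$ coordinates into blocks of sizes $2^l$, $0\le l<k$, and put

$$\|z\|^2=k^{-1}\sum_l2^{-l}\sum_{i\in\text{block }l}z_i^2 .$$

Let $\Theta=\{0,1\}^N$, $A=[0,1]^N$, $\Omega_0=\Omega$ and $L(a,\theta)=\|a-\theta\|^2$. The observation is blank with probability $1-1/k$. Otherwise it is $(i,\theta_i)$, with $i$ uniform. Then $\kappa\le\log2$.

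Let $\omega$ be the point mass at a uniformly chosen $\theta$. After $N$ observations each coordinate is unseen with probability at least $1/2$. The present observation is also blank with probability at least $1/2$. Hence $r_N\ge1/16$.

Now let $\Pi$ be arbitrary, let $n\le N$, and let $z$ be the mean vector of $\omega$. The constant rule $a$ has regret at most $\|a-z\|^2+1/k$. Let $l$ be the last block in which the average of $\operatorname{Var}_\Pi z_i$ exceeds $1/k$. If there is no such block, the rule $a=Ez$ has expected regret at most $2/k$. Otherwise Pinsker's inequality gives

$$nI(\Pi)\ge\frac{2^{l+1}n}{k^2N}.$$

Put $u=\lceil\log_2(k^3N/n)\rceil$. In blocks $0,\ldots,l-u$, let $a_i$ be $z_i$ rounded to one of $k$ values, with error at most $1/k$. Elsewhere let $a_i=Ez_i$. The entropy of $a$ is at most $2^{l+1-u}\log k\le nI(\Pi)$, and its expected regret is at most $(u+2)/k$. Thus $\delta_n\le(u+2)/k$. Whenever $N/n\ge k$, it follows that

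$$r_N\ge\frac{\log N}{112\,\log(N/n)}\,\delta_n .$$

So, in a bound that is uniform over problems, increasing the sample size by a power of $\log N$ leaves a factor of order at least $\log N/\log\log N$ in the regret. Theorem 3.1 with $b=\lceil\log N\rceil$ attains this order.

**Example 5.5** (Convexity). Let $X=\theta\in\{1,\ldots,2M\}$. Consider the nonconvex class consisting of the uniform law and the uniform laws on subsets of size $M$. Let $d=1$ between laws of different types, and $d=0$ otherwise. Then $\kappa\le\log2$.

Any Hellinger ball with $s<1/7$, whatever its center, contains only one type, and two decisions serve the whole class. The proof of Theorem 3.3(a) then gives $\delta_n\le Ce^{-cn}$, uniformly in $M$. However, a sample of size $n=o(\sqrt M)$ has no ties with probability tending to one. Given no ties, it has the same law under both types if the subset is chosen at random. Hence $r_n\to1/2$ for such $n$.

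## 6. Proofs

We begin with a standard reduction to Bayes problems.

**Lemma 6.1** [Le Cam (1955), Sion (1958)]. *Let the action space be compact metric and the experiment be dominated by a $\sigma$-finite measure $\xi$. The randomized rules form a compact convex set in the weakest topology that makes*

$$t\mapsto\iint g(a,x)\,t(da\mid x)\,d\xi(x)$$

*continuous for every measurable $g$ that is continuous in $a$ and has $\sup_a|g|$ integrable. Consequently, for a bounded loss continuous in the action, the minimax regret is the supremum of the Bayes regrets over finitely supported priors.*

The next lemma is the main step. Let $U_1,\ldots,U_N$ be exchangeable random elements of a finite set $V\subset\Omega_0$. Given them, let the pairs $(\theta_i,X_i)$ be independent, with $\theta_i\sim U_i$ and $X_i\sim P_{\theta_i}$. Put

$$T_0=N^{-1}\sum_iU_i,\qquad\mathcal F_i=\sigma(X_1,\ldots,X_i).$$

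Fix $\eta>0$, and let $\mathcal T$ be as in (F).

**Lemma 6.2.** *Assume* C1 *and $N\ge bmn$. There are integers $0=i_0\le\cdots\le i_m<N$ and $\mathcal T$-valued variables $T_1,\ldots,T_{m+1}$ with the following properties, where*

$$\nu_j=E(U_N\mid T_j,\mathcal F_{i_j}),\qquad 0\le j\le m.$$

(a) *$T_{j+1}$ is generated from $T_j$ and $X_1,\ldots,X_{i_j}$ by a new independent randomization.*

(b) $E\rho(T_{j+1},\nu_j)\le\delta_n+2\eta$.

(c) *There is a $\mathcal T$-valued $\tilde T$, generated from $X_1,\ldots,X_{i_m}$ alone by randomization, such that the laws of $(\tilde T,U_N)$ and $(T_{m+1},U_N)$ are within*

$$\beta=\big(\kappa nb^{-m}+(m+1)\eta\big)^{1/2}$$

*in total variation.*

**Proof.** Suppose that $T_j$ and $i_j\le j(bn-1)$ have been defined. Suppose also that $T_j$ is a function of $T_0$, of $X_1,\ldots,X_{i_j}$ and of independent randomizations. This holds for $j=0$.

*Step 1: a new hyperprior.* Since $T_0$ is symmetric in the $U$'s, the variables $U_{i_j+1}$ and $U_N$ have the same conditional law given $(T_j,\mathcal F_{i_j})$. The conditional law of $X_{i_j+1}$ is therefore $P_{\nu_j}$.

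Let $\Pi_j$ be the conditional law of $\nu_j$ given $\mathcal F_{i_j}$. It has finite support because $T_j$ takes finitely many values. It is a hyperprior on $\Omega_0$ because $\Omega_0$ is convex. By (2.2),

$$J_j:=I(T_j;X_{i_j+1}\mid\mathcal F_{i_j})=E\,I(\Pi_j).\tag{6.1}$$

*Step 2: compression.* Fix the values of $X_1,\ldots,X_{i_j}$, so that $\nu_j$ is a function of $T_j$. Apply (2.3) to $\Pi_j$, and replace the resulting decision by its substitute in $\mathcal T$. This gives a stochastic matrix from the values of $T_j$ to $\mathcal T$. Under it, the mutual information is less than $nI(\Pi_j)+\eta$, and the mean of $\rho(\cdot,\nu_j)$ is less than $\delta_n+2\eta$.

Both quantities are continuous in the matrix and measurable in the observations. So we may take the first such matrix from a fixed countable dense list, and this choice is measurable.

Generate $T_{j+1}$ with this matrix. Then (a) and (b) hold, and (6.1) gives

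$$H_j:=I(T_j;T_{j+1}\mid\mathcal F_{i_j})\le nJ_j+\eta.\tag{6.2}$$

*Step 3: more observations.* Let $j<m$, so that $i_j+bn\le N$. Given $(T_j,\mathcal F_{i_j})$, the variable $T_{j+1}$ is independent of the later observations. By the chain rule and the data processing inequality,

$$\sum_{i=i_j}^{i_j+bn-1}I(T_{j+1};X_{i+1}\mid\mathcal F_i)=I(T_{j+1};X_{i_j+1},\ldots,X_{i_j+bn}\mid\mathcal F_{i_j})\le H_j .$$

Let $i_{j+1}$ be the index of a smallest term in this sum. It is not random, and the induction hypotheses now hold at $j+1$. Moreover $J_{j+1}\le H_j/(bn)$. By (6.2),

$$H_{j+1}\le H_j/b+\eta .$$

*Step 4: removing the last message.* By C1, (6.1) and (6.2), $H_0\le n\kappa+\eta$. Hence $H_m\le\beta^2$.

Draw $\tilde T$ from the conditional law of $T_{m+1}$ given $\mathcal F_{i_m}$, using a new randomization. The divergence of the law of $(T_{m+1},U_N,X_1,\ldots,X_{i_m})$ from that of $(\tilde T,U_N,X_1,\ldots,X_{i_m})$ is

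$$I(T_{m+1};U_N\mid\mathcal F_{i_m}).$$

By (a) and data processing, this is at most $H_m$. Pinsker's inequality gives (c). □

**Proof of Theorem 3.1.** In the setting of Lemma 6.2, $\nu_0=T_0$ by exchangeability. Since $R(t,\cdot)$ is affine, (a) and (b) give

$$ER(T_{j+1},U_N)=ER(T_{j+1},\nu_j)\le ER(\nu_j)+\delta_n+2\eta,\qquad0\le j\le m.$$

For $j\ge1$ we also have

$$ER(\nu_j)\le ER(T_j,\nu_j)=ER(T_j,U_N).$$

Combining these inequalities with (c),

$$ER(\tilde T,U_N)\le ER(T_0)+(m+1)(\delta_n+2\eta)+\beta.\tag{6.3}$$

Because $i_m<N$, the left side is the risk for $\theta_N$ of applying the component rule $\tilde T$ to $X_N$. Let $\eta\downarrow0$. It follows that the Bayes risk for $\theta_N$, given $X_1,\ldots,X_N$, exceeds $ER(T_0)$ by at most the right side of (3.1).

For the empirical Bayes problem, take $U_1=\cdots=U_N=\omega\sim\Pi$. Then $T_0=\omega$, so we have bounded the Bayes regret under every finitely supported $\Pi$. Lemma 6.1 gives (3.1).

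For the compound problem, the Bayes regret is a concave, permutation invariant function of the prior on $\Theta^N$. In Lemma 6.1 it is therefore enough to consider exchangeable, finitely supported priors. Let $U_i$ be the point mass at $\theta_i$, so that $T_0=G_N$. By exchangeability, the compound Bayes risk equals the Bayes risk for $\theta_N$. The bound for $r_N^*$ follows. □

**Proof of Theorem 3.2.** Use Lemma 6.2 with $U_1=\cdots=U_N=\omega\sim\Pi$. Put

$$e_j=\{Ed^2(T_j,\omega)\}^{1/2},\qquad\gamma=(\delta_n+2\eta)^{1/2},$$

so that $e_0=0$. Convexity of $d^2(T_j,\cdot)$ gives $Ed^2(T_j,\nu_j)\le e_j^2$. The triangle inequality along $\omega,T_j,\nu_j,T_{j+1}$, together with (b), yields $e_{j+1}\le2e_j+\gamma$. Hence $e_{m+1}^2\le4^{m+1}\gamma^2$.

In the Hilbert case, (a) implies $E(\omega\mid T_j,T_{j+1},\mathcal F_{i_j})=\nu_j$. Orthogonality then gives

$$e_{j+1}^2=Ed^2(T_{j+1},\nu_j)+Ed^2(\nu_j,\omega)\le\gamma^2+e_j^2,$$

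so $e_{m+1}^2\le(m+1)\gamma^2$.

In both cases $Ed^2(\tilde T,\omega)\le e_{m+1}^2+\beta$, by (c). The finite set $\mathcal T$ does not depend on $\Pi$. Apply Lemma 6.1 with action space $\mathcal T$, and let $\eta\downarrow0$. □

**Lemma 6.3.** *For $u\ge0$ and $v>0$, $D_\Pi(u)\le D_\Pi(u+v)+\sqrt{v/2}$.*

**Proof.** Suppose that $I(\omega;T)\le u+v$. With probability $v/(u+v)$, replace $T$ by an independent copy. Mutual information is convex in the conditional law of $T$, so it is now at most $u$. By Pinsker's inequality, $E\rho$ increases by at most

$$\frac v{u+v}\sqrt{\frac{u+v}2}\le\sqrt{\frac v2}.\qquad\square$$

**Proof of Theorem 3.3.** (a) Fix $\varepsilon>\varepsilon_n$ and $\Pi$, and let $S=h^2(P_\omega,P_{\bar\omega})$. Since $h^2\le K$, we have $ES\le I(\Pi)$.

For each integer $k\ge0$, the ball with center $\bar\omega$ and $s=(k+1)/(2n)$ is served at level $\varepsilon$ by a list of at most $\lfloor e^{(k+1)/2}\rfloor\le e^k$ decisions. Let $Y$ be the least $k$ for which this ball contains $\omega$. Then $Y\le2nS$. Let $T$ be the first member of list $Y$ with $\rho(T,\omega)\le\varepsilon$.

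Give each member of list $k$ the weight $e^{-(1+\lambda)k}$. The weights sum to at most $(1-e^{-\lambda})^{-1}$. By Gibbs' inequality, the entropy of $(Y,T)$ is at most

$$(1+\lambda)EY-\log(1-e^{-\lambda})\le n'I(\Pi)+2e^{-\lambda}.$$

This entropy bounds $I(\omega;T)$. Apply Lemma 6.3 with $v=2e^{-\lambda}$.

(b) Let $0<\varepsilon<\varepsilon_{n'}$. Some ball (3.2) is not served at level $\varepsilon$ by $e^{n's}$ or fewer decisions. A maximal subset of that ball with mutual $d$-distances greater than $\sqrt\varepsilon$ is finite and does serve it. Its size $M$ therefore exceeds $e^{n's}$, and in particular $M\ge2$. Let $\Pi$ be uniform on this subset.

If $p\le cq$, then $K(P,Q)\le(2+\log c)\,h^2(P,Q)$. This known bound [Birgé and Massart (1998), Lemma 5] follows from the inequality

$$y\log y-y+1\le(2+\log^+y)(\sqrt y-1)^2 .$$

Take $q=(1-n^{-2})p_{\omega_0}+n^{-2}p^*/B$. Then $p_\omega\le Bn^2q$. By convexity, $h^2(P_\omega,Q)\le s+2n^{-2}$ on the ball. Hence, by (2.2),

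$$nI(\Pi)\le n\ell s+2\ell/n\le\tfrac15\log M .$$

Suppose that $I(\omega;T)\le nI(\Pi)$. Let $\pi$ be the probability of the event $d(T,\omega)\le\sqrt\varepsilon/2$. If $T$ and $\omega$ were independent, this event would have probability at most $1/M$. The variational formula for $K$ therefore gives

$$\pi\log M\le I(\omega;T)+\log(2-1/M)\le\big(\tfrac15+\tfrac35\big)\log M .$$

So $Ed^2(T,\omega)\ge\varepsilon/20$, and hence $\delta_n\ge\varepsilon/20$. □

**Proof of Theorem 4.1.** Give $\Omega$ the weak topology, under which it is compact. The component risk functions are equicontinuous in $\theta$, and $\omega\mapsto P_\omega$ is continuous in $L_1$. Hence, for each $i$, the regrets

$$\Delta_i(\hat t_i,\omega)=E_\omega\rho(\hat t_i,\omega)$$

are equicontinuous in $\omega$ as the rule varies. By Lemma 6.1, their averages $\Delta_i(\hat t_i,\Lambda)$ are jointly continuous in the rule and the hyperprior. Both arguments range over compact convex sets.

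Put $s(n)=1+\sum_{i=1}^nr_i$, and fix a hyperprior $\Lambda_0$ with support $\Omega$. For $J\ge1$, consider the game in which the statistician chooses $(\hat t_i)$, the opponent chooses a hyperprior $\Lambda'$, and the statistician pays

$$\sum_{j=1}^J\frac1{j^2s(2^j)}\sum_{i=1}^{2^j}\Delta_i\Big(\hat t_i,\frac{\Lambda_0+\Lambda'}2\Big).$$

The payoff is continuous and affine in each argument, so there is a saddle point $(\hat t^J,\Lambda^J)$. For $i\le2^J$, the rule $\hat t_i^J$ is Bayes versus $(\Lambda_0+\Lambda^J)/2$. Its Bayes regret is at most $r_i$, so the value of the game is at most $\pi^2/6$.

Regrets are nonnegative. Taking $\Lambda'$ to be a point mass therefore gives

$$\sup_\omega\sum_{i=1}^{2^j}\Delta_i(\hat t_i^J,\omega)\le\frac{\pi^2}3\,j^2s(2^j),\qquad j\le J.\tag{6.4}$$

Let $(\hat t,\Lambda')$ be a cluster point as $J\to\infty$, and put $\Lambda=(\Lambda_0+\Lambda')/2$. By joint continuity, every $\hat t_i$ is Bayes versus $\Lambda$, and $\hat t$ satisfies (6.4) for all $j$. Take $j=\lceil\log_2n\rceil$. Since $r_i$ is nonincreasing, $s(2^j)\le2s(n)$, and the stated bound follows.

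Finally, $\Lambda$ has full support and all risk functions are continuous. Hence each $\hat t_i$ is admissible. □
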